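# Goal Actions as Assignments: A Short Proof of Relative Completeness for the Hoare System of GOAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Boer, Hindriks, van der Hoek and Meyer gave a Hoare system for the agent programming language GOAL. They showed it to be sound and complete, assuming a sound and complete specification of the user-defined actions on beliefs. We give a shorter, self-contained proof under the same assumption, with three misprints in the system corrected. The proof rests on two facts: adopting or dropping a goal is a simultaneous assignment to Boolean variables, and the rule for conditional actions is an equivalence. No calculus of weakest preconditions is needed, and the proof also covers actions on beliefs for which no weakest precondition can be expressed.

## 1 Reasoning about Goal Change

An agent with declarative goals records which states of affairs it wants to reach, and may revise this record as it runs. To verify such an agent, one needs a logic that says how each action changes its beliefs and goals. De Boer, Hindriks, van der Hoek and Meyer [3] supplied one for their language GOAL. As in UNITY [5], temporal properties are reduced to Hoare triples about single actions. The central result about these triples is Theorem 4.11 of [3]: a calculus $H$ derives exactly the valid ones, provided that the user's belief capabilities have been soundly and completely specified.

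The framework later appeared in journal form [4]. Hindriks developed a further verification logic for GOAL [9], and Jensen has formalised the framework in Isabelle/HOL [11, 12]. We know of no shorter proof of the theorem in this later work, although we have not compared its full texts. Our comparisons and all cited item numbers refer to [3].

The proof in [3] follows Dijkstra's method [7]. After a substitution lemma and a soundness lemma, it defines a weakest liberal precondition for each of four kinds of statement. One induction on statements shows that this precondition is derivably sufficient, and a second shows that it is necessary.

In this paper we dispense with that definition and both inductions. A valid triple already determines the premises from which it should be derived, so it is enough to read the rules backwards. The only calculation left is a check on atomic formulas, which corresponds to the substitution lemma of [3] and is carried out in full below.

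The ingredients are classical. The assignment axiom is Hoare's [10], and assignments to propositional atoms are familiar from dynamic logics [2, 8]. Reading the conditional rule backwards is the usual treatment of if-statements in completeness proofs in the style of Cook [1, 6]. Our contribution is to observe that for $H$ these ingredients are the whole proof.

## 2 The Language GOAL

This section recalls the definitions of [3] that we need.

### 2.1 Mental States

Let $\mathcal L$ be a propositional language with classical consequence $\models_C$.

**Definition 2.1** *(mental state)*
A mental state is a pair $s=\langle\Sigma,\Gamma\rangle$ of subsets of $\mathcal L$, the beliefs and the goals, such that $\Sigma$ is consistent and, for each $\gamma\in\Gamma$:

- (i) $\Sigma\not\models_C\gamma$;
- (ii) $\gamma$ is consistent;
- (iii) every consequence of $\gamma$ that is not entailed by $\Sigma$ belongs to $\Gamma$.

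**Definition 2.2** *(mental state formula)*
The language $\mathcal L_M$ consists of the Boolean combinations of the *atoms* $\mathsf B\chi$ and $\mathsf G\chi$, where $\chi\in\mathcal L$. We put
$$\langle\Sigma,\Gamma\rangle\models\mathsf B\chi \iff \Sigma\models_C\chi,\qquad \langle\Sigma,\Gamma\rangle\models\mathsf G\chi\iff\chi\in\Gamma .$$
The connectives are classical, and $\models\sigma$ means that $\sigma$ holds in all mental states.

### 2.2 Actions

**Definition 2.3** *(basic action)*
There are three kinds of basic action. In a state $\langle\Sigma,\Gamma\rangle$ they behave as follows.

- $\mathsf{drop}(\phi)$, for $\phi\in\mathcal L$, is always enabled. Its result is $\langle\Sigma,\{\gamma\in\Gamma\mid\gamma\not\models_C\phi\}\rangle$.
- $\mathsf{adopt}(\phi)$, for $\phi\in\mathcal L$, is enabled iff $\phi$ is consistent and $\Sigma\not\models_C\phi$. Its result is $\langle\Sigma,\Gamma\cup\{\chi\mid\phi\models_C\chi,\ \Sigma\not\models_C\chi\}\rangle$.
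- A *belief capability* $\mathsf a$ is enabled iff $\Sigma'=\mathcal T(\mathsf a,\Sigma)$ is defined, where $\mathcal T$ is a given partial function. Its result is $\langle\Sigma',\{\gamma\in\Gamma\mid\Sigma'\not\models_C\gamma\}\rangle$.

We call the first two kinds *goal actions*. Their results are mental states. For $\mathsf{adopt}$, the added set satisfies (i)–(iii), and hence so does the union. For $\mathsf{drop}$, conditions (i) and (ii) are inherited. Condition (iii) survives because, if $\gamma$ does not entail $\phi$, no consequence of $\gamma$ does.

As in [3], belief capabilities are taken to transform mental states into mental states as well (see Remark 3.6).

**Definition 2.4** *(statement)*
A statement is a basic action $\mathsf a$ or a *conditional action* $b=\psi\to do(\mathsf a)$ with $\psi\in\mathcal L_M$. We write $\mathsf a(s)$ for the result of $\mathsf a$ in $s$ if $\mathsf a$ is enabled there, and put $\mathsf a(s)=s$ otherwise. We put $b(s)=\mathsf a(s)$ if $s\models\psi$, and $b(s)=s$ otherwise.

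Every statement $S$ thus denotes a total function $s\mapsto S(s)$.

## 3 Logic for GOAL Actions

### 3.1 Hoare Triples

**Definition 3.1** *(valid triple)*
For $\rho,\sigma\in\mathcal L_M$, we write $\models_H\{\rho\}\,S\,\{\sigma\}$ if $S(s)\models\sigma$ for every mental state $s$ with $s\models\rho$.

This is the notion of validity in the completeness theorem of [3, Section 4.3]. A weaker notion, relative to the traces of one agent, appears in Section 3.4.

### 3.2 The System $H$

To each goal action $\mathsf a$ we attach the simultaneous assignment shown in Table 1. Let $\sigma[\mathsf a]$ be the result of replacing each assigned atom in $\sigma$ by its right-hand side.

| Action | Assignment |
|---|---|
| $\mathsf{drop}(\phi)$ | $\mathsf G\chi:=\mathsf{false}$ for all $\chi$ with $\chi\models_C\phi$ |
| $\mathsf{adopt}(\phi)$ | $\mathsf G\chi:=\neg\mathsf B\chi$ for all $\chi$ with $\phi\models_C\chi$ |

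*Table 1: Goal actions as assignments*

The formula $enabled(\mathsf{adopt}(\phi))$ holds exactly where $\mathsf{adopt}(\phi)$ is enabled. It may be taken as primitive, as in [3], or as an abbreviation for $\neg\mathsf B\phi$ if $\phi$ is consistent and for $\mathsf{false}$ if not. Nothing below depends on the choice.

**Definition 3.2** *(the system $H$)*
Derivability $\vdash_H$ is generated by the following axioms and rules.

- *Belief Capabilities:* a given set of triples about belief capabilities.
- *Drop:* for $\mathsf a=\mathsf{drop}(\phi)$,
$$\{\sigma[\mathsf a]\}\ \mathsf a\ \{\sigma\}.$$
- *Adopt:* for $\mathsf a=\mathsf{adopt}(\phi)$,
$$\{(enabled(\mathsf a)\wedge\sigma[\mathsf a])\vee(\neg enabled(\mathsf a)\wedge\sigma)\}\ \mathsf a\ \{\sigma\}.$$
- *Conditional Actions:*
$$\frac{\{\rho\wedge\psi\}\ \mathsf a\ \{\sigma\}\qquad\models(\rho\wedge\neg\psi)\to\sigma}{\{\rho\}\ \psi\to do(\mathsf a)\ \{\sigma\}}$$
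- *Consequence:*
$$\frac{\models\rho\to\rho'\qquad\{\rho'\}\ \mathsf a\ \{\sigma'\}\qquad\models\sigma'\to\sigma}{\{\rho\}\ \mathsf a\ \{\sigma\}}$$

This is Definition 4.5 of [3], including its semantic side conditions. We have corrected three misprints, each of which would make the system unsound.

1. The side condition of Conditional Actions is printed with $\rho$ and $\sigma$ interchanged. We follow Lemma 4.3 of [3].
2. The first premise of Consequence is printed with $\sigma$ in place of $\rho$. We follow Section 4.2 of [3].
3. Drop is printed as replacing $\neg\mathsf G\chi$ by $\mathsf{true}$. Unnegated occurrences must also be replaced, by $\mathsf{false}$, since otherwise $\{\mathsf Gp\}\,\mathsf{drop}(p)\,\{\mathsf Gp\}$ would be an axiom.

Belief capabilities are supplied by the user, so [3] assumes soundness and completeness for their specification. We do the same.

**Assumption 3.3** *(belief capabilities)*
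The Belief Capabilities axioms are valid, and every valid triple about a belief capability is derivable.

This assumption cannot be weakened, since it follows from the conclusion of Theorem 3.5.

### 3.3 Soundness and Completeness

For a goal action $\mathsf a$, let $\sigma^{\mathsf a}$ denote the precondition of its axiom with postcondition $\sigma$.

**Lemma 3.4** *(goal actions are assignments)*
For every goal action $\mathsf a$, mental state $s$ and $\sigma\in\mathcal L_M$,
$$s\models\sigma^{\mathsf a}\iff\mathsf a(s)\models\sigma .$$

**Proof.** If $\mathsf a$ is not enabled in $s$, it is an $\mathsf{adopt}$, and both sides say $s\models\sigma$.

Otherwise the left side says $s\models\sigma[\mathsf a]$. Substitution commutes with the connectives, so it suffices to consider an atom $\sigma$. By Definition 2.3:

- An atom not assigned in Table 1 keeps its truth value.
- An atom assigned by $\mathsf{drop}(\phi)$ becomes false.
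- An atom $\mathsf G\chi$ assigned by $\mathsf{adopt}(\phi)$ holds in $\mathsf a(s)$ iff $s\models\mathsf G\chi\vee\neg\mathsf B\chi$. By (i), this is equivalent to $s\models\neg\mathsf B\chi$. ∎

**Theorem 3.5** *(soundness and completeness of $H$)*
Under Assumption 3.3, for every statement $S$ and all $\rho,\sigma\in\mathcal L_M$,
$$\vdash_H\{\rho\}\,S\,\{\sigma\}\iff\ \models_H\{\rho\}\,S\,\{\sigma\}.$$

**Proof.** Divide the states that satisfy $\rho$ according to whether they satisfy $\psi$. Definition 2.4 then gives
$$\models_H\{\rho\}\ \psi\to do(\mathsf a)\ \{\sigma\}\quad\iff\quad\models_H\{\rho\wedge\psi\}\,\mathsf a\,\{\sigma\}\ \text{ and }\ \models(\rho\wedge\neg\psi)\to\sigma. \tag{1}$$

*Soundness.* The axioms are valid by Assumption 3.3 and Lemma 3.4. Conditional Actions preserves validity by (1). So does Consequence: apply its first side condition in $s$ and its second in $\mathsf a(s)$.

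*Completeness.* Let $\{\rho\}\,S\,\{\sigma\}$ be valid.

- If $S$ is a belief capability, Assumption 3.3 applies.
- If $S$ is a goal action $\mathsf a$, then $\models\rho\to\sigma^{\mathsf a}$ by Lemma 3.4. Consequence yields the triple from the axiom $\{\sigma^{\mathsf a}\}\,\mathsf a\,\{\sigma\}$.
- If $S$ is $\psi\to do(\mathsf a)$, both premises of Conditional Actions are valid by (1). The first is a triple about a basic action, so it is derivable by the preceding two cases. The rule now yields the triple. ∎

**Remark 3.6** The same proof works if Consequence is also allowed for conditional actions.

The convention that belief capabilities return mental states is a real condition on $\mathcal T$, since giving up a belief can destroy (iii). We used it only for the soundness of Consequence, and we never used the formula for the result of a belief capability. The theorem therefore holds, under Assumption 3.3, when belief capabilities are arbitrary partial maps from mental states to mental states. This includes the variant in which (iii) is restored after each update.

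### 3.4 Temporal Properties

For the reader's convenience we add the link between triples and temporal properties, Theorems 4.15 and 4.16 of [3]. The argument is the usual one for UNITY [5] and is independent of Theorem 3.5.

An agent $A$ consists of a non-empty set $\Pi$ of conditional actions and an initial mental state $s_0$. Its *fair traces* are the sequences $s_0,b_0,s_1,b_1,\dots$ with $b_i\in\Pi$ and $s_{i+1}=b_i(s_i)$ in which each member of $\Pi$ occurs infinitely often. A triple $\{\rho\}\,b\,\{\sigma\}$ *holds for $A$* if, on each fair trace, $s_i\models\rho$ and $b_i=b$ imply $s_{i+1}\models\sigma$. In particular, valid triples hold for $A$.

Let $\varphi,\psi\in\mathcal L_M$. The agent satisfies $\varphi\ \mathbf{unless}\ \psi$ if, whenever $\varphi$ holds at a position $i$ of a fair trace, it holds at all positions from $i$ on that precede the first $j\ge i$ with $s_j\models\psi$ (forever, if there is no such $j$). It satisfies $\varphi\ \mathbf{ensures}\ \psi$ if, in addition, such a $j$ always exists.

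**Theorem 3.7** *(unless and ensures)*
$A$ satisfies $\varphi\ \mathbf{unless}\ \psi$ iff $\{\varphi\wedge\neg\psi\}\,b\,\{\varphi\vee\psi\}$ holds for $A$ for every $b\in\Pi$. If in that case $\{\varphi\wedge\neg\psi\}\,c\,\{\psi\}$ also holds for $A$ for some $c\in\Pi$, then $A$ satisfies $\varphi\ \mathbf{ensures}\ \psi$.

**Proof.** Together, the triples for $b\in\Pi$ say that $\varphi\wedge\neg\psi$ at any position of a fair trace is followed by $\varphi\vee\psi$ at the next. This follows from $\mathbf{unless}$ by looking one step ahead, and it gives $\mathbf{unless}$ by induction along the trace.

For the second claim, suppose that $\varphi$ holds at $i$ and $\psi$ holds at no $j\geq i$. Then $\varphi\wedge\neg\psi$ holds from $i$ on. By fairness $c$ occurs again and makes $\psi$ true, a contradiction. ∎

## 4 An Example without Weakest Preconditions

The proof in [3] needs, for each statement and postcondition, a single formula that is a sufficient precondition and is implied by all the others (Lemmas 4.9 and 4.10 there). If the belief axioms are valid and provide such formulas, Assumption 3.3 follows by Consequence. The converse fails, as the following example shows. So the omitted construction is not implicit in our proof.

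Take letters $q,p_1,p_2,\dots$ and one belief capability $\mathsf a$. Let $\mathcal T(\mathsf a,\Sigma)=\Sigma\cup\{q\}$ if this set is consistent and $\Sigma$ entails every $p_i$, and let $\mathcal T(\mathsf a,\Sigma)=\Sigma$ otherwise. Beliefs remain consistent and are never lost, so $\mathsf a$ returns mental states. Take all valid triples about $\mathsf a$ as axioms. Then Assumption 3.3 holds, and Theorem 3.5 applies.

For each $n$, the triple $\{\neg\mathsf Bq\wedge\neg\mathsf Bp_n\}\ \mathsf a\ \{\neg\mathsf Bq\}$ is valid. Suppose that $\omega\in\mathcal L_M$ is implied by each of these preconditions. Choose $p_n$ not occurring in $\omega$, and put
$$s=\langle\{p_i\mid i\ge1\},\emptyset\rangle,\qquad s'=\langle\{p_i\mid i\ne n\},\emptyset\rangle .$$
Since $s'\models\neg\mathsf Bq\wedge\neg\mathsf Bp_n$, we have $s'\models\omega$. The two states agree on all atoms that do not mention $p_n$, so $s\models\omega$. But $\mathsf a(s)\models\mathsf Bq$, so $\{\omega\}\,\mathsf a\,\{\neg\mathsf Bq\}$ is not valid. Hence no formula is a weakest precondition of $\mathsf a$ for $\neg\mathsf Bq$.

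## 5 Conclusion

Relative to a sound and complete specification of the belief capabilities, soundness and completeness of $H$ come from two equivalences, Lemma 3.4 and (1). Read in one direction they give soundness, and read in the other they give completeness. Definition 4.8 and Lemmas 4.9 and 4.10 of [3] are not needed. Neither is the completeness theorem for the logic of mental states, which the soundness proof in [3] invokes.

The proof also displays the derivations. A valid triple about a goal action follows from one axiom and one use of Consequence, with one further step if the action has a condition.

## References

[1] K.R. Apt. Ten years of Hoare's logic: a survey, part I. *ACM Transactions on Programming Languages and Systems* 3(4):431–483, 1981.

[2] P. Balbiani, A. Herzig and N. Troquard. Dynamic logic of propositional assignments: a well-behaved variant of PDL. In *Proceedings of LICS*, 2013.

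[3] F.S. de Boer, K.V. Hindriks, W. van der Hoek and J.-J.Ch. Meyer. Agent programming with declarative goals. arXiv:cs/0207008, 2002.

[4] F.S. de Boer, K.V. Hindriks, W. van der Hoek and J.-J.Ch. Meyer. A verification framework for agent programming with declarative goals. *Journal of Applied Logic* 5(2):277–302, 2007.

[5] K.M. Chandy and J. Misra. *Parallel Program Design: A Foundation*. Addison-Wesley, 1988.

[6] S.A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM Journal on Computing* 7(1):70–90, 1978.

[7] E.W. Dijkstra. *A Discipline of Programming*. Prentice-Hall, 1976.

[8] H. van Ditmarsch, W. van der Hoek and B. Kooi. Dynamic epistemic logic with assignment. In *Proceedings of AAMAS*, 2005.

[9] K.V. Hindriks. A verification logic for GOAL agents. In *Specification and Verification of Multi-agent Systems*, pages 225–254. Springer, 2010.

[10] C.A.R. Hoare. An axiomatic basis for computer programming. *Communications of the ACM* 12(10):576–580, 1969.

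[11] A.B. Jensen. Towards verifying GOAL agents in Isabelle/HOL. In *Proceedings of ICAART*, volume 1, pages 345–352, 2021.

[12] A.B. Jensen. Machine-checked verification of cognitive agents. In *Proceedings of ICAART*, volume 1, pages 245–256, 2022.
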